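# The Optimal Complexity of the Lagrangian Stationarity Gap in Asynchronous Distributed Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel algorithms that treat the lower-level problem as a constraint, such as ADBO of Jiao et al. (2023), measure progress by the gradient of a Lagrangian. Their rates are often compared with rates for the hypergradient. We show that the two targets have different complexities, and we determine the first up to absolute constants for deterministic algorithms. Let the lower level be strongly convex with condition number $\kappa$, and let every worker respond at least once in $\tau$ iterations. Reducing the two primal blocks of the Lagrangian gradient to small tolerances $\epsilon_x$ and $\epsilon_y\in[\epsilon_x/\kappa,\epsilon_x]$ takes $\Theta(\tau\kappa^2\epsilon_x^{-1/2}\epsilon_y^{-3/2})$ iterations. For equal tolerances this is $\Theta(\tau\kappa^2\epsilon^{-2})$, while hypergradient methods give $\widetilde O(\tau\kappa^{7/2}\epsilon^{-2})$. The upper bound comes from a tangent-step method with a two-level polynomial preconditioner. The lower bound comes from a multiscale instance built on a binary tree.

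## 1 Introduction

Hyperparameter tuning, data cleaning and meta-learning all optimize one objective at the minimizer of another. When the data are spread over $N$ workers, the problem reads

$$
\min_{x,y}\ F(x,y)=\sum_{i=1}^N G_i(x,y)\qquad \text{s.t.}\quad y=\phi(x):=\arg\min_{y'}f(x,y'),\quad f=\sum_{i=1}^N g_i. \tag{1}
$$

Most complexity results for Eq. (1) concern the *hypergradient* $\nabla\Phi$, where $\Phi(x)=F(x,\phi(x))$.

Jiao et al. (2023) take another route. Their algorithm ADBO replaces $\phi$ by a finite-step estimate, approximates the constraint $\|y-\phi(x)\|^2\le\varepsilon$ by cutting planes, and updates primal and dual variables asynchronously. Their *stationarity gap* is the gradient of the Lagrangian of this approximate problem. They bound the number of iterations needed to reduce its norm to $\epsilon$ by $O(\epsilon^{-4})$, and they tabulate this rate next to hypergradient rates. (Their $\epsilon$ bounds the squared norm. Ours always bounds the norm.)

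A cutting plane generated at $x$ has a normal of the form $(-D\phi(x)^\top w,\,w)$. With the exact $\phi$, and with the planes generated at the current point, the gap therefore corresponds to the gradient of

$$
\mathcal L(x,y,w)=F(x,y)+w^\top\big(y-\phi(x)\big). \tag{2}
$$

This version of the gap refers to Eq. (1) itself. It can be smaller than the hypergradient by a factor of order $\kappa$, so lower bounds for the hypergradient do not carry over at the same tolerance. We ask:

***How many iterations does the Lagrangian stationarity gap require?***

We answer this question with separate tolerances $\epsilon_x,\epsilon_y$ for the two primal blocks of $\nabla\mathcal L$. In the notation of Section 4, the answer is

$$
\Theta\!\left(\frac{\tau\,\kappa L\Delta}{\epsilon_x^{1/2}\,\epsilon_y^{3/2}}\right)\qquad\text{for }\ \frac{\epsilon_x}{\kappa}\le\epsilon_y\le\epsilon_x. \tag{3}
$$

Here $\Delta$ is the initial suboptimality. The constant $L$ is of order $\kappa$ in general, and of order one for quadratic lower levels.

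**Contributions.**

1. We give an algorithm, Tangent-step Distributed Bilevel Optimization (TDBO), that attains Eq. (3) with no logarithmic factor in the leading term. For equal tolerances it lowers the exponent of $\kappa$ from $7/2$ to $2$.

2. We prove a matching lower bound for every deterministic algorithm that uses values, gradients and Hessian-vector products. It covers any way of generating and keeping cutting planes from this information.

3. Together, the two bounds give the cost of every target between the equal-tolerance gap and the hypergradient, and they show that these two targets are polynomially separated.

## 2 Related Work

**Bilevel optimization:** Hypergradient rates go back to Ghadimi & Wang (2018) and Ji et al. (2021). Building on Chen et al. (2025), Chen et al. (2026) obtain the upper bound $\widetilde O(\kappa^{7/2}\epsilon^{-2})$. They also prove the lower bound $\Omega(\kappa^{5/2}\epsilon^{-2})$, which is nearly tight for quadratic lower levels. Without lower-level strong convexity, small hypergradients can be intractable to find (Chen et al., 2024). KKT-type measures have mainly been used to relax strong convexity (Ye et al., 2022; Xiao et al., 2023; Lu & Mei, 2025; Alcantara et al., 2026). We know of no earlier tight bound in $\kappa$ for such a measure with a non-quadratic lower level, or with unequal tolerances.

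**Constrained and distributed optimization:** Combining a tangent step with a feasibility correction is classical (Rosen, 1961; see also Schechtman et al., 2023). Chebyshev preconditioning and hard instances on paths are standard for consensus constraints (Scaman et al., 2017; Sun & Hong, 2019). Liu et al. (2023) show that complexity grows linearly with the condition number of an affine constraint. Our special case of a quadratic lower level with equal tolerances is close to these results. The asynchronous protocol is that of Zhang & Kwok (2014), as adopted by ADBO.

**Lower-bound techniques:** We use zero-chains and the resisting oracle of Carmon et al. (2020). Chen et al. (2026) insert lower-level chains between the links of a nonconvex chain. In stochastic bilevel optimization, Zhang et al. (2026) activate bounded chains through disjoint selectors and a recursive hierarchy, and our tree uses these two ideas as well. The particular tree function and the two-scale wire in Appendix B are constructed here.

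## 3 Tangent-Step Distributed Bilevel Optimization

TDBO moves along the graph of $\phi$, and it limits the change in both $x$ and $y$ at each step. We describe the reformulation, the projection, the updates and the asynchronous implementation in turn. The constants $\ell,\mu,\rho,C,\kappa$ and $L$ are defined in Section 4.

### 3.1 Reformulation

Let $\theta=\epsilon_y/\epsilon_x\in[1/\kappa,1]$ and use the variable $u=(x/\theta,\,y)$. In this section and in Appendix A, $\nabla F$ denotes the gradient in $u$. Define

$$
c(u)=\nabla_yf,\qquad H=\nabla^2_{yy}f,\qquad B(u)=Dc(u)=\big[\theta\nabla^2_{yx}f,\ H\big],\qquad r(u,\lambda)=\nabla F(u)+B(u)^\top\lambda .
$$

Then Eq. (1) asks to minimize $F$ on $\mathcal M=\{u:c(u)=0\}$. Let $\Pi(u)$ be the orthogonal projector onto the range of $B(u)^\top$.

### 3.2 Approximate Projection

For $0<a<b$ and $0<\delta<1$, Chebyshev polynomials give a polynomial $\pi_{a,b,\delta}$ of degree $O(\sqrt{b/a}\,\log(2/\delta))$ with $|1-t\,\pi_{a,b,\delta}(t)|\le\delta$ on $[a,b]$. We use this twice:

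$$
Q=\pi_{\theta\ell,\,2\ell,\,1/2}(H+\theta\ell I),\qquad M(u)=Q\;\pi_{(4\theta\kappa)^{-2},\,9/2,\,1/100}\big(QBB^\top Q\big)\;Q. \tag{4}
$$

By Lemma 1, $B^\top MB$ approximates $\Pi$, and multiplying a vector by $M$ takes $O(\kappa\sqrt\theta)$ Hessian-vector products.

### 3.3 Updating Variables

With step length $\eta=\epsilon_y/(100L)$, the method uses two updates:

$$
u\leftarrow u-v-B(u)^\top M(u)\,c(u), \tag{5}
$$

$$
\lambda\leftarrow\lambda-M(u)B(u)\,r(u,\lambda). \tag{6}
$$

> **Algorithm 1: TDBO**
>
> **Initialization:** Set $x=0$. Find $y$ with $\|y-\phi(0)\|\le\eta/10$ by Nesterov's method. Set $\lambda=0$ and apply Eq. (6) $\lceil\log_{100}(60\kappa C/\epsilon_y)\rceil$ times.
>
> **While** $\|r(u,\lambda)\|>\epsilon_y/2$: apply Eq. (5) with $v=\eta\,r(u,\lambda)/\|r(u,\lambda)\|$, then apply Eq. (6) at the new point.
>
> **Output:** Apply Eq. (5) with $v=0$ a further $\lceil\log_{50}\kappa\rceil$ times, and return $(x,y)$.

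### 3.4 Asynchronous Implementation

Every quantity above is computed from sums of local gradients and local Hessian-vector products. The master gives the current query to each worker when that worker is next active, and it adds up the answers. This takes at most $2\tau$ iterations per query. Theorem 2 shows that, in the worst case, no better use of the fast workers is possible.

## 4 Discussion

**Definition 1 ($(\epsilon_x,\epsilon_y)$-stationary point).** A pair $(x,y)$ is $(\epsilon_x,\epsilon_y)$-stationary if, for some $w$,

$$
\|\nabla_x\mathcal L(x,y,w)\|\le\epsilon_x,\qquad \|\nabla_y\mathcal L(x,y,w)\|\le\epsilon_y,\qquad \|\nabla_w\mathcal L(x,y,w)\|=\|y-\phi(x)\|\le\epsilon_y/\ell .
$$

**Definition 2 (Asynchronous algorithm).** Each worker holds one query, which consists of a point $(x,y)$ and a direction. Worker $i$ answers with $G_i,\nabla G_i,g_i,\nabla g_i$ and the product of $\nabla^2g_i$ with the direction, all evaluated at that point. In each iteration at least $S$ workers are active: they return their answers and receive new queries. Each worker is active at least once in any $\tau$ consecutive iterations. The master's queries, stopping time and output are arbitrary deterministic functions of what it has received.

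**Assumption 1 (Smoothness and strong convexity).** The gradients $\nabla F$ and $\nabla f$ are $\ell$-Lipschitz, the Hessian $\nabla^2f$ is $\rho$-Lipschitz, and $f(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2 (Boundedness).** $\|\nabla_yF\|\le C$ everywhere, $\Phi(0)-\inf\Phi\le\Delta$, and $\|\phi(0)\|\le R$.

We write

$$
\kappa=\ell/\mu,\qquad L=\ell+C\rho/\mu ,
$$

and we assume throughout that $\theta=\epsilon_y/\epsilon_x\in[1/\kappa,1]$. Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

**Theorem 1 (Iteration complexity).** *Suppose Assumptions 1 and 2 hold and $\epsilon_y\le C$. Under every schedule, TDBO returns an $(\epsilon_x,\epsilon_y)$-stationary point within*

$$
O\!\left(\frac{\tau\kappa L\Delta}{\epsilon_x^{1/2}\epsilon_y^{3/2}}+\tau\kappa\sqrt\theta\,\log\frac{2\kappa(C+LR)}{\epsilon_y}\right)
$$

*iterations.*

The proof is in Appendix A.

**Theorem 2 (Lower bound).** *There is an absolute constant $c_*>0$ with the following property. Let $1\le S<N$, $\tau\ge1$, $\kappa\ge10^4$, $\rho\ge0$ and*

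$$
\epsilon_y\le c_*\min\left\{\frac{C\ell^3}{L^3},\ \frac{\ell^{3/2}\Delta^{1/2}}{L},\ \frac{C^3}{L\Delta}\right\}. \tag{7}
$$

*In all sufficiently large dimensions, for every algorithm in Definition 2, there are a schedule and an instance satisfying Assumptions 1 and 2, with $\phi(0)=0$, on which the algorithm does not return an $(\epsilon_x,\epsilon_y)$-stationary point within*

$$
c_*\,\frac{\tau\kappa L\Delta}{\epsilon_x^{1/2}\epsilon_y^{3/2}}
$$

*iterations.*

The proof is in Appendix B. The logarithmic term in Theorem 1 is of lower order as $\epsilon_y\to0$, so the two theorems give Eq. (3).

To relate the gap to the hypergradient, let $(x,y)$ be stationary, take any direction $\dot x$, and put $\dot y=D\phi(x)\dot x$. The multiplier cancels in $\langle\nabla_x\mathcal L,\dot x\rangle+\langle\nabla_y\mathcal L,\dot y\rangle$. Replacing $y$ by $\phi(x)$ changes $\nabla F$ by at most $\epsilon_y$. Hence

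$$
|\langle\nabla\Phi(x),\dot x\rangle|\le2\epsilon_x\|\dot x\|+2\epsilon_y\|\dot y\|. \tag{8}
$$

Since $\|D\phi\|\le\kappa$, the choice $\epsilon_y=\epsilon_x/\kappa$ gives $\|\nabla\Phi(x)\|\le4\epsilon_x$. Conversely, $\|\nabla\Phi(x)\|\le\epsilon_x$ makes $(x,\phi(x))$ stationary for every $\epsilon_y$. So the endpoint $\theta=1/\kappa$ is the hypergradient problem, and there Eq. (3) agrees with the known upper bounds. Our claim of novelty concerns the rest of the range.

**Table 1:** Complexity divided by $\tau\epsilon^{-2}$, for $\epsilon_x=\epsilon$ and $\ell=C=\Delta=1$.

| Tolerance $\epsilon_y$ | Lower level | Via hypergradient methods (Chen et al., 2026) | This paper |
|---|---|---|---|
| $\epsilon$ | general ($\rho=1$) | $\widetilde O(\kappa^{7/2})$ | $\Theta(\kappa^{2})$ |
| $\epsilon\kappa^{-a}$, $0\le a\le1$ | general ($\rho=1$) | $\widetilde O(\kappa^{7/2})$ | $\Theta(\kappa^{2+3a/2})$ |
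| $\epsilon\kappa^{-a}$, $0\le a\le1$ | quadratic ($\rho=0$) | $\widetilde O(\kappa^{5/2})$ | $\Theta(\kappa^{1+3a/2})$ |

## 5 Hard Instance

This paper has no experiments. We instead outline the example behind Theorem 2. It has $\Theta(L\Delta/\epsilon_y^2)$ links that must be discovered in order, and each link takes $\Omega(\kappa\sqrt\theta)$ queries.

**Wires.** Each link is a quadratic lower-level problem with an input $p$ and an output $q$. About $\theta\kappa$ upper variables lie between them, and consecutive ones are separated by paths of about $\theta^{-1/2}$ lower variables. Information thus needs about $\kappa\sqrt\theta$ queries to cross the wire. Yet $p$ and $q$ can be raised together at unit rate by a direction that makes the right side of Eq. (8) only $O(\epsilon_y)$.

**The tree.** The links must have curvature $L$, while $F$ may only have curvature $\ell$. To create more curvature, we add a lower variable $s$, a term proportional to $s$ in $F$, and a term proportional to $s\Psi$ in $f$, where $\Psi$ is the hard function. The third derivative of $s\Psi$ grows with $s$, so this term must be cut off. A cutoff at scale $t$ costs about $\sup|\Psi|/t^2$ in the third derivative, which is too much for an ordinary long chain.

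We therefore place the links on a binary tree, in which a finished node switches off its subtree. At most two terms of each height are nonzero at any point. Terms of height $l$ have size $O(2^l)$ and scale $2^{2l/3}$, so the costs of the cutoffs form a convergent series.

## 6 Conclusion

We determined the deterministic complexity of the Lagrangian stationarity gap for strongly convex lower levels, jointly in the delay, the problem constants and the two tolerances.

The results concern the gap of the exact problem, and they do not bound the cost of solving a fixed polyhedral approximation. The lower bound requires small tolerances and large dimension. We have not proved it for randomized algorithms, or for the KKT system of the constraint $\nabla_yf=0$ with the looser feasibility test $\|\nabla_yf\|\le\epsilon$.

## Appendix A: Proof of Theorem 1

Write $\epsilon=\epsilon_y$, and let $d(u)$ be the distance from $u$ to $\mathcal M$. Since $\theta\le1$, the gradient $\nabla F$ is $\ell$-Lipschitz in $u$, the Jacobian $B$ is $\rho$-Lipschitz, and $\|B\|\le\ell$. Strong convexity and $\epsilon\le C$ give

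$$
BB^\top\succeq\mu^2I,\qquad d(u)\le\|y-\phi(x)\|\le\frac{\|c(u)\|}{\mu},\qquad \frac\rho\mu\le\frac1{100\eta}. \tag{9}
$$

The $y$-block of $r(u,\lambda)$ is $\nabla_yF+H\lambda$, so

$$
\|\lambda\|\le\big(C+\|r(u,\lambda)\|\big)/\mu. \tag{10}
$$

The map $r(\cdot,\lambda)$ is $(\ell+\rho\|\lambda\|)$-Lipschitz. By Eq. (9), Eq. (10) and $L=\epsilon/(100\eta)$,

$$
\|r(u',\lambda)-r(u,\lambda)\|\le\frac{\epsilon+\|r(u,\lambda)\|}{100\eta}\,\|u'-u\|\qquad\text{for all }u,u',\lambda. \tag{11}
$$

**Lemma 1.** *For every vector $v$, $\|(B^\top MB-\Pi)v\|\le\|\Pi v\|/100$. A product with $M$ takes $O(\kappa\sqrt\theta)$ Hessian-vector products of $f$.*

***Proof of Lemma 1:*** The matrix $Q$ commutes with $H$ and lies between $\frac12(H+\theta\ell I)^{-1}$ and $\frac32(H+\theta\ell I)^{-1}$. Hence $\|\theta Q\nabla^2_{yx}f\|\le\frac32$. Since $\theta\kappa\ge1$, the eigenvalues of $QH$ lie in $[\frac1{4\theta\kappa},\frac32]$. For $\widetilde B=QB$, the spectrum of $\widetilde B\widetilde B^\top$ therefore lies in $[(4\theta\kappa)^{-2},\frac92]$.

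We have $B^\top MB=\widetilde B^\top\pi(\widetilde B\widetilde B^\top)\widetilde B$, where $\pi$ is the second polynomial in Eq. (4). The matrices $\widetilde B$ and $B$ have the same row space, so the singular value decomposition of $\widetilde B$ gives the inequality.

The two polynomials have degrees $O(\theta^{-1/2})$ and $O(\theta\kappa)$. Each product with $H$, $B$ or $B^\top$ is read off one Hessian-vector product. ∎

**Lemma 2.** *Let $d=d(u)\le\eta/10$, $\|v\|\le\eta$ and $\hat n=B^\top Mc(u)$. Then $\|\hat n\|\le1.02\,d$ and*

$$
d(u-v-\hat n)\le\|\Pi v\|+\|v\|/200+d/50 .
$$

***Proof of Lemma 2:*** Let $n=B^\top(BB^\top)^{-1}c(u)$, so that $Bn=c(u)$. If $\bar u\in\mathcal M$ is nearest to $u$, then $\|c(u)-B(u-\bar u)\|\le\rho d^2/2$. By Eq. (9), $\|n\|\le d+\rho d^2/(2\mu)\le1.001d$. Lemma 1 gives $\|\hat n-n\|\le\|n\|/100$, which proves the first claim.

Let $v'=(I-\Pi)v$. Then $v'\perp n$ and $c(u)-B(v'+n)=0$. By Taylor's theorem and Eq. (9),

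$$
d(u-v'-n)\le\frac{\rho}{2\mu}\big(\|v'\|^2+\|n\|^2\big)\le\frac{\|v\|}{200}+\frac d{1000}.
$$

Adding $\|\Pi v\|+\|\hat n-n\|$ proves the second claim. ∎

**Lemma 3.** *Suppose that $(u,\lambda)$ and $r=r(u,\lambda)$ satisfy*

$$
d(u)\le\eta/10,\qquad\|\Pi(u)r\|\le\tfrac1{20}\max\{\|r\|,\epsilon/2\}, \tag{12}
$$

*and that $\|r\|>\epsilon/2$. Then the next pair $(u^+,\lambda^+)$ of Algorithm 1 satisfies Eq. (12). Moreover, for any $\bar u,\bar u^+\in\mathcal M$ within distance $\eta/10$ of $u$ and $u^+$ respectively,*

$$
F(\bar u^+)\le F(\bar u)-\eta\epsilon/4 .
$$

***Proof of Lemma 3:*** Lemma 2 gives $\|u^+-u\|\le1.11\eta$ and $d(u^+)\le\eta(\frac1{20}+\frac1{200}+\frac1{500})\le\eta/10$.

Let $\tilde r=r(u^+,\lambda)$ and $r^+=r(u^+,\lambda^+)$. Since $\epsilon<2\|r\|$, Eq. (11) gives $\|\tilde r\|\le1.04\|r\|$. By Eq. (6), $r^+=(I-B^\top MB)\tilde r$, with the matrices evaluated at $u^+$. Lemma 1 then gives $\|\Pi(u^+)r^+\|\le0.0104\|r\|$.

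The vector $(I-\Pi(u))\,r(u,\lambda')$ does not depend on $\lambda'$. Applying Eq. (11) at $(u^+,\lambda^+)$, we obtain

$$
0.95\|r\|\le\|(I-\Pi(u))r\|\le\|r(u,\lambda^+)\|\le\|r^+\|+0.0111\,(\epsilon+\|r^+\|).
$$

Thus $\|r^+\|\ge0.9\|r\|$, and Eq. (12) holds at the new pair.

Finally, $\bar u^+-\bar u$ differs from $-\eta r/\|r\|$ by at most $0.31\eta$. The segment $[\bar u,\bar u^+]$ lies within $1.21\eta$ of $u$. By Eq. (11), the gradient of $F+\lambda^\top c$ on this segment is within $0.04\|r\|$ of $r$. Since $c$ vanishes at both ends,

$$
F(\bar u^+)-F(\bar u)\le(-1+0.31+0.04\cdot1.31)\,\eta\|r\|\le-\eta\epsilon/4 .\qquad∎
$$

***Proof of Theorem 1:***

*Initialization.* Nesterov's method reduces the distance to the minimizer from $R$ to $\eta/10$ in $O(\sqrt\kappa\log(2+\kappa R/\eta))$ queries (Nesterov, 2018, Section 2.2). Note that $\sqrt\kappa\le\kappa\sqrt\theta$.

Write $r^\circ=(I-\Pi)\nabla F=r(u,\lambda^\circ)$ for a suitable $\lambda^\circ$. By Eq. (10),

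$$
\|\Pi\nabla F\|=\|B^\top\lambda^\circ\|\le\kappa(C+\|r^\circ\|)\le\frac{3\kappa C}{\epsilon}\max\{\|r^\circ\|,\epsilon/2\}.
$$

Each use of Eq. (6) leaves $(I-\Pi)r=r^\circ$ unchanged and divides $\|\Pi r\|$ by at least $100$. So Eq. (12) holds when the loop starts.

*Loop.* Apply Lemma 3 repeatedly, starting from $\bar u=(0,\phi(0))$. The loop ends after at most $4\Delta/(\eta\epsilon)=400L\Delta/\epsilon^2$ steps, at a pair with $d(u)\le\eta/10$ and $\|r(u,\lambda)\|\le\epsilon/2$.

*Output.* By Lemma 2, each final correction divides $d$ by at least $50$, and together the corrections move $u$ by at most $\eta/9$. The output $\hat u=(x/\theta,y)$ satisfies $\|c(\hat u)\|\le\ell\,d(\hat u)\le\mu\eta/10$. Hence $\|y-\phi(x)\|\le\eta/10\le\epsilon/\ell$.

The point $\check u=(x/\theta,\phi(x))$ is within $\eta$ of $u$. By Eq. (11),

$$
\|\nabla F(\hat u)+B(\check u)^\top\lambda\|\le\epsilon/2+0.015\,\epsilon+\ell\eta/10\le\epsilon .
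$$

Take $w=H(\check u)\lambda$. Since $D\phi(x)=-H^{-1}\nabla^2_{yx}f$ at $\check u$, the vector on the left equals $(\theta\nabla_x\mathcal L,\nabla_y\mathcal L)$. So the output is $(\epsilon_x,\epsilon_y)$-stationary.

Each update takes $O(\kappa\sqrt\theta)$ queries, and each query takes at most $2\tau$ iterations. Since $\sqrt\theta/\epsilon_y^2=\epsilon_x^{-1/2}\epsilon_y^{-3/2}$, the bound follows. ∎

## Appendix B: Proof of Theorem 2

We first define the wire and the tree function. Dots denote directional derivatives, and $p^-=\max\{-p,0\}$. Norms of higher derivatives are operator norms.

**Definition B.1 (Wire).** Let $n=\lceil\theta\kappa\rceil$ and $k=\lceil\theta^{-1/2}/100\rceil$. Then

$$
n=\Theta(\theta\kappa),\qquad k^2=O(1/\theta),\qquad k\le\sqrt\kappa/50,\qquad nk\ge\kappa\sqrt\theta/100 .
$$

Let $H_0=2\mu I+\frac\ell{16}\Lambda$, where $\Lambda$ is the Laplacian of the path on $5k$ vertices. Let $a_1,a_3,a_5\in\mathbb R^{5k}$ be the indicators of the first, middle and last fifth of the coordinates, scaled to unit length. Let $v_1,v_3\in\mathbb R^{3n}$ be the unit-length indicators of the first and last third. Put

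$$
\Gamma=\tfrac\ell8\,a_3^\top H_0^{-1}a_1,\qquad\Gamma'=\Gamma/(2n).
$$

A wire has an upper variable $x\in\mathbb R^{3n}$ and a lower variable $z=(p,q,z_1,\dots,z_{3n-1})$, where $p,q\in\mathbb R$ and $z_j\in\mathbb R^{5k}$. Its objective is

$$
f_0(x,z)=\sum_{j=1}^{3n-1}\Big[\tfrac12z_j^\top H_0z_j-\tfrac\ell8z_j^\top(x_ja_1-x_{j+1}a_5)\Big]+\mu(p^2+q^2)-2\mu\Gamma'\big(p\,v_1^\top x+q\,v_3^\top x\big).
$$

Its *readouts* are $p$, $q$ and the vector $e$ with entries $e_j=a_3^\top z_j$. They are orthonormal linear functionals of $z$.

Let $z(x)=\arg\min_zf_0(x,z)$, which is linear in $x$. Define the *size* of a direction by

$$
|\dot x|_*=\big(\|\dot x\|^2/\theta^2+\|z(\dot x)\|^2\big)^{1/2}.
$$

The *graph* of the wire joins two scalar coordinates if $f_0$ couples them, or if both enter the same $e_j$.

**Definition B.2 (Tree function).** Fix two nondecreasing $C^\infty$ functions:

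- $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\psi$ has values in $[0,7]$, is constant on $(-\infty,-2]$ and on $[5,\infty)$, and satisfies $\psi'=1$ on $[-1,4]$.

Set

$$
t_l=2^{2l/3},\qquad b_l=2^{l/4}t_l,\qquad A_{-1}=0,\qquad A_l=2A_{l-1}+7(t_l+b_l).
$$

Since $\sum_l2^{-l}(t_l+b_l)<\infty$, we have $A_l=\Theta(2^l)$.

Place one wire at each node of a complete binary tree of height $h\ge1$, whose leaves have height $0$. From now on, $x$ and $z$ collect the variables of all wires, and $z(x)$ and $|\cdot|_*$ are extended accordingly. For a node $\nu$ of height $l$, let

$$
Z_\nu=\sum_{\nu'}\big(\|e_{\nu'}\|^4+(p_{\nu'}^-)^4\big),\qquad \chi_\nu^{(j)}=\chi(q_\nu/t_l-j)\quad(j=0,1,2),
$$

where the sum runs over $\nu$ and its descendants.

If $\nu$ has left child $\alpha$ and right child $\beta$, put $\gamma_\nu=1-(1-\chi^{(0)}_\nu)(1-\chi^{(2)}_\beta)$ and

$$
P_\nu=\underbrace{t_l\gamma_\nu\,\psi(p_\nu/t_l)+b_l\,\psi(-Z_\nu/t_l^4)+2A_{l-1}\chi^{(1)}_\nu}_{E_\nu}+\big(1-\chi^{(1)}_\nu\big)\big(P_\alpha+\chi^{(2)}_\alpha P_\beta\big). \tag{13}
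$$

For a leaf, put $\gamma_\nu=1$ and $P_\nu=E_\nu$.

Let $o$ be the root. Unfolding Eq. (13) gives $P_o=\sum_\nu W_\nu E_\nu$, with weights

$$
W_o=1,\qquad W_\alpha=W_\nu\big(1-\chi_\nu^{(1)}\big),\qquad W_\beta=W_\alpha\,\chi^{(2)}_\alpha .
$$

Let $\Psi_l(z)$ be $-\sum W_\nu E_\nu$, summed over the nodes of height $l$, plus the constant that makes $\Psi_l(0)=0$. Finally, put

$$
\Psi_\infty=b_h\big(1+Z_o/t_h^4\big)^{1/4},\qquad\Psi=\Psi_\infty+\sum_{l=0}^h\Psi_l .
$$

The next four lemmas give the properties of these objects.

**Lemma 4.** *For a single wire, $f_0$ is $2\mu$-strongly convex in $z$, and $\|\nabla^2f_0\|\le\ell/2$. The graph distance from $p$ to $q$ is at least $nk$. When $z=z(x)$, the following hold.*

*(a) $|p-q|\le\|e\|$.*

*(b) There is a direction of size $O(1)$ with $\dot p=\dot q=1$ and $\dot e=0$.*

*(c) There is a direction of size $O(\|e\|)$ with $\dot p,\dot q\ge0$ and $\dot e=-e$.*

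***Proof of Lemma 4:*** The nonzero eigenvalues of $\Lambda$ lie in $[4/(25k^2),4]$. So $H_0^{-1}$ equals $1/(2\mu)$ on constant vectors, and it has norm at most $100k^2/\ell$ on their orthogonal complement. This gives $|\Gamma-\kappa/80|\le12.5k^2\le\kappa/200$. Therefore

$$
\kappa/140\le\Gamma\le\kappa/50,\qquad\Gamma'=\Theta(1/\theta).
$$

Strong convexity is immediate, and $\|\nabla^2f_0\|\le2\mu+\ell/4+\sqrt2\,\ell/8+\ell/50\le\ell/2$. A path from $p$ to $q$ must visit every coordinate in the second fifth of each of $z_n,\dots,z_{2n}$, which gives the distance bound.

The minimizer is

$$
z_j=\tfrac\ell8H_0^{-1}(x_ja_1-x_{j+1}a_5),\qquad p=\Gamma'v_1^\top x,\qquad q=\Gamma'v_3^\top x.
$$

By the reflection symmetry of the path, $e_j=\Gamma(x_j-x_{j+1})$. Consequently

$$
\max_jx_j-\min_jx_j\le\sqrt{3n}\,\|e\|/\Gamma. \tag{14}
$$

Thus $|p-q|\le\Gamma'\sqrt n\cdot\sqrt{3n}\,\|e\|/\Gamma\le\|e\|$, which is (a).

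For any direction, write $\dot x_ja_1-\dot x_{j+1}a_5=(\dot x_j-\dot x_{j+1})a_1+\dot x_{j+1}(a_1-a_5)$. The vector $a_1-a_5$ is orthogonal to the constants, so

$$
\|\dot z_j\|\le\tfrac\kappa{16}|\dot x_j-\dot x_{j+1}|+12.5k^2|\dot x_{j+1}| .
$$

Together with $|\dot p|,|\dot q|\le\Gamma'\|\dot x\|$, this yields $|\dot x|_*=O(\|\dot e\|+\|\dot x\|/\theta)$.

For (b), take $\dot x=\mathbf 1/(\Gamma'\sqrt n)$, whose norm is $O(\theta)$. For (c), take $\dot x=(\max_jx_j)\mathbf 1-x$. Its entries are nonnegative, and Eq. (14) gives $\|\dot x\|\le3n\|e\|/\Gamma=O(\theta\|e\|)$. ∎

**Lemma 5.** *Each $\Psi_l$ is $C^3$, and*

$$
\|\nabla^m\Psi_l\|=O(2^lt_l^{-m})\quad(m=0,1,2,3),\qquad\|\nabla^m\Psi_\infty\|=O(2^ht_h^{-m})\quad(m=1,2).
$$

*Moreover, $0\le P_\nu\le A_l$ for every node of height $l$, and $\Psi(0)-\inf\Psi\le A_h$.*

***Proof of Lemma 5:*** The range of $P_\nu$ follows from Eq. (13) by induction. Since $\Psi_\infty$ is minimized at $0$, the last claim follows.

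The function $Z_\nu$ is a sum of homogeneous $C^3$ terms of degree four in disjoint groups of readouts. Differentiating term by term gives $\|\nabla^mZ_\nu\|=O(Z_\nu^{1-m/4})$ for $m\le3$, whatever the number of terms. The chain rule then gives the bound for $\Psi_\infty$. The derivatives of $\psi(-Z_\nu/t_l^4)$ vanish unless $Z_\nu\le2t_l^4$, so we also obtain $\|\nabla^mE_\nu\|=O(2^lt_l^{-m})$.

The weight $W_\nu$ is a product of factors with values in $[0,1]$, with at most two factors of each scale $t_j$, $j\ge l$. By the Leibniz rule,

$$
\|\nabla^mW_\nu\|=O\Big(\big(\textstyle\sum_{j\ge l}t_j^{-1}\big)^m\Big)=O(t_l^{-m}).
$$

It remains to count the nonzero terms. We claim that, at any point, at most one node of each height has $W_\nu(1-\chi_\nu^{(1)})\ne0$. This holds at the root. If it holds at one height, then only the two children $\alpha,\beta$ of that node can have nonzero weight. The identity $(1-\chi^{(1)}_\alpha)\chi^{(2)}_\alpha=0$ then gives the claim at their height.

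So at most two nodes of each height have $W_\nu\ne0$. Where $W_\nu=0$, one of its factors vanishes together with all its derivatives, because $\chi$ is flat wherever it equals $0$ or $1$. Hence at most two terms contribute to $\nabla^m\Psi_l$. ∎

**Lemma 6.** *There is an absolute constant $c_0>0$ with the following property. If the root block $x_o$ is zero, then some direction $\dot x\ne0$ satisfies*

$$
\big\langle\nabla\Psi(z(x)),\,z(\dot x)\big\rangle\le-c_0|\dot x|_* .
$$

***Proof of Lemma 6:*** Call a direction *monotone* if every wire has $\dot p,\dot q\ge0$ and $\dot e\in\{0,-e\}$. Along such a direction, no $Z_\nu$ increases. Hence $\Psi_\infty$ does not increase, and none of the quantities

$$
\psi(p_\nu/t_l),\qquad\psi(-Z_\nu/t_l^4),\qquad\chi_\nu^{(j)}
$$

decreases.

Viewed as a polynomial in these quantities, $P_o$ has nonnegative partial derivatives. For $\chi^{(1)}_\nu$ this uses $P_\alpha+\chi_\alpha^{(2)}P_\beta\le2A_{l-1}$, and for the others it is immediate from Eq. (13). Along a monotone direction, each of the following is therefore a lower bound on $-\dot\Psi$, for every node $\nu$:

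$$
W_\nu\gamma_\nu\,\psi'(p_\nu/t_l)\,\dot p_\nu,\qquad W_\nu b_l\,\psi'(-Z_\nu/t_l^4)\,\frac{-\dot Z_\nu}{t_l^4},\qquad-\dot\Psi_\infty. \tag{15}
$$

Define the *repair direction* of a node $\nu$ of height $l$ as follows. In each wire $\nu'$ of its subtree, take direction (c) of Lemma 4 plus $p_{\nu'}^-$ times direction (b). Take zero in all other wires. This direction is monotone and has $\dot Z_\nu\le-4Z_\nu$. The subtree has fewer than $2^{l+1}$ nodes, so by the Cauchy–Schwarz inequality the size of the direction is $O(2^{l/4}Z_\nu^{1/4})$.

Suppose first that $Z_o>t_h^4$. The repair direction of the root gives

$$
-\dot\Psi_\infty\ge b_h\frac{Z_o/t_h^4}{(1+Z_o/t_h^4)^{3/4}}\ge\tfrac12\,2^{h/4}Z_o^{1/4},
$$

which proves the lemma in this case.

Otherwise, call a node $\nu$ of height $l$ *live* if $W_\nu=1$, $q_\nu<3t_l$ and $Z_\nu\le t_l^4$. The root is live because $q_o=0$. Let $\nu$ be a live node of least height $l$.

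*Case 1: $\gamma_\nu=1$.* From $Z_\nu\le t_l^4$ and Lemma 4(a), we have $-t_l\le p_\nu\le q_\nu+\|e_\nu\|\le4t_l$. Take direction (b) in the wire $\nu$. Its size is $O(1)$, and the first quantity in Eq. (15) equals $1$.

*Case 2: $\gamma_\nu<1$.* Then $\nu$ has children $\alpha,\beta$, and $q_\nu<t_l$ and $q_\beta<3t_{l-1}$. Thus $\chi^{(1)}_\nu=0$ and $W_\alpha=1$. If $q_\alpha\ge3t_{l-1}$, then also $W_\beta=1$. In either event, some child has weight $1$ and satisfies $q<3t_{l-1}$.

That child is not live, so its value of $Z$ exceeds $t_{l-1}^4$. Hence $t_l^4/8<Z_\nu\le t_l^4$. The repair direction of $\nu$ then has size $O(b_l)$, and the second quantity in Eq. (15) is at least $b_l/2$. ∎

Order the nodes in post-order: left subtree, right subtree, then the node itself.

**Lemma 7.** *Let $\Upsilon$ be any one of $\Psi_0,\dots,\Psi_h,\Psi_\infty$, viewed as a function of the readouts.*

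*(a) If $q_\nu=0$, then $\partial\Upsilon/\partial q_\nu=0$. If $e_{\nu,j}=0$, then $\partial\Upsilon/\partial e_{\nu,j}=0$.*

*(b) If $\nu$ has immediate predecessor $\nu'$ and $p_\nu=q_\nu=q_{\nu'}=0$, then $\partial\Upsilon/\partial p_\nu=0$.*

***Proof of Lemma 7:*** Part (a) holds because $\chi'=0$ on $(-\infty,0]$, and because $e_\nu$ enters only through $\|e_\nu\|^4$.

For (b), the term $(p_\nu^-)^4$ has zero derivative at $0$. The only other occurrence of $p_\nu$ is multiplied by $W_\nu\gamma_\nu$. If $\nu$ is internal, then $\nu'$ is its right child, so $\gamma_\nu=0$. If $\nu$ is a leaf, then $\nu'$ is the left sibling of $\nu$ or of an ancestor of $\nu$. In that case $W_\nu$ contains the factor $\chi^{(2)}_{\nu'}=0$. ∎

***Proof of Theorem 2:***

*Step 1: the instance.* Let $\zeta>0$ be a small absolute constant. It is fixed in Step 2, and $c_*$ is chosen after it. Put

$$
\sigma=\frac{6\epsilon_y}{c_0\zeta L},\qquad\delta=\frac{2\zeta L\sigma}{C}=\frac{12\epsilon_y}{c_0C}.
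$$

Let $l_0\ge0$ be the least integer with $2^{l_0/3}\ge L/(2\ell)$, so that $2^{l_0}\le(L/\ell)^3$. Let $h$ be the largest integer with $\zeta L\sigma^2A_h\le\Delta$. For small $c_*$, Eq. (7) gives

$$
2^h=\Theta(L\Delta/\epsilon_y^2),\qquad h\ge\max\{1,l_0\},\qquad\xi:=\delta\,2^{l_0}=O(c_*).
$$

Fix a compactly supported $C^\infty$ function $\omega$ with $\omega(t)=t$ on $[-2,2]$. The lower variable is $y=(z,s)$ with $s\in\mathbb R$. Define

$$
T(z)=\delta\sigma\sum_{l<l_0}\Psi_l(z/\sigma),\qquad K(z,s)=\delta\sigma^2\sum_{l<l_0}t_l\,\omega\Big(\frac{s}{\sigma t_l}\Big)\Psi_l(z/\sigma),
$$

$$
f(x,y)=\sum_\nu f_0(x_\nu,z_\nu)+\mu\big(s^2-2K(z,s)+T(z)^2\big),
$$

$$
F(x,y)=\frac C2\,s+\zeta L\sigma^2\Big(\Psi_\infty+\sum_{l=l_0}^h\Psi_l\Big)(z/\sigma).
$$

*Step 2: the assumptions.* We have $2^lt_l^{-2}=2^{-l/3}$, which is summable. Lemma 5 and the Leibniz rule give

$$
|T|=O(\xi\sigma),\qquad\|\nabla T\|=O(\xi),\qquad\|\nabla^2T\|=O(\delta/\sigma),\qquad\|\nabla^3T\|=O(\delta/\sigma^2),
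$$

$$
\|\nabla^2K\|=O(\xi),\qquad\|\nabla^3K\|=O\Big(\frac\delta\sigma\sum_l2^lt_l^{-2}\Big)=O(\delta/\sigma).
$$

For small $c_*$ we thus have $|T|\le\sigma$, $\|\nabla T\|\le1$ and $\|\nabla^2(T^2-2K)\|\le1$. By Lemma 4, $f$ is $\mu$-strongly convex in $y$, and its gradient is $\ell$-Lipschitz.

If $l_0=0$, then $f$ is quadratic. If $l_0\ge1$, then $L>2\ell$, so $L\le2C\rho/\mu$ and

$$
\|\nabla^3f\|=O(\mu\delta/\sigma)=O(\zeta\mu L/C)=O(\zeta\rho).
$$

Also $\|\nabla^2F\|=O(\zeta L\,2^{-l_0/3})=O(\zeta\ell)$. We fix $\zeta$ so that these two bounds are at most $\rho$ and $\ell$. This proves Assumption 1.

Next, $\|\nabla_zF\|=O(\epsilon_y2^{h/3})=O((\epsilon_yL\Delta)^{1/3})$, which is at most $C/2$ by Eq. (7). Hence $\|\nabla_yF\|\le C$.

For $|s|\le2\sigma$ we have $K=sT$, so the last term of $f$ equals $\mu(s-T)^2$. Thus $\nabla_yf$ vanishes at $(z(x),T(z(x)))$. By strong convexity,

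$$
\phi(x)=\big(z(x),\,T(z(x))\big),\qquad\Phi(x)=\zeta L\sigma^2\,\Psi\big(z(x/\sigma)\big). \tag{16}
$$

In particular $\phi(0)=0$, and Lemma 5 gives $\Phi(0)-\inf\Phi\le\Delta$. This proves Assumption 2.

*Step 3: no stationary point has $x_o=0$.* Suppose $x_o=0$. Lemma 6, applied at $x/\sigma$, and Eq. (16) give a direction $\dot x\ne0$ with

$$
-\langle\nabla\Phi(x),\dot x\rangle\ge c_0\zeta L\sigma|\dot x|_*=6\epsilon_y|\dot x|_* .
$$

Since $\|\nabla T\|\le1$, we have $\|\dot y\|\le2\|z(\dot x)\|$. The right side of Eq. (8) is therefore at most

$$
2\epsilon_y\big(\|\dot x\|/\theta+2\|z(\dot x)\|\big)\le5\epsilon_y|\dot x|_* .
$$

So $(x,y)$ is not $(\epsilon_x,\epsilon_y)$-stationary for any $y$.

*Step 4: information moves one edge per query.* Join the graphs of the wires by an edge from $q_{\nu'}$ to $p_\nu$ whenever $\nu'$ immediately precedes $\nu$. Measure distance from the coordinate $p$ of the first wire. Let $V_j$ be the span of $s$ and of the coordinates at distance less than $j$. We claim that

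$$
\nabla F(V_j)\subseteq V_{j+1},\qquad\nabla f(V_j)\subseteq V_{j+1}. \tag{17}
$$

Take a coordinate at distance at least $j+1$. It and all its neighbours vanish on $V_j$. So the partial derivative of the quadratic part of $f$ in this coordinate is zero. By Lemma 7, so are the partial derivatives of every $\Psi_l$ and of $\Psi_\infty$. When the coordinate is $p_\nu$, we use here that $q_\nu$ is farther away than $p_\nu$ and hence also vanishes. This proves Eq. (17).

Differentiating Eq. (17) within $V_j$ shows that a Hessian-vector product lies in $V_{j+1}$ whenever its point and its direction lie in $V_j$.

The root comes after $2^{h+1}-2\ge2^h$ other wires. By Lemma 4, every point of $V_J$ has $x_o=0$, where $J=2^hnk$.

*Step 5: the resisting oracle.* Let $U=\mathrm{diag}(U_x,U_y)$, where $U_x$ and $U_y$ have orthonormal columns and sufficiently many rows. Let $\hat f=f-\frac\mu2\|y\|^2$. Give $S$ fast workers the functions $G_i=0$ and $g_i=\frac\mu{2N}\|y\|^2$. Give the other $N-S$ workers

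$$
G_i=\frac{F\circ U^\top}{N-S},\qquad g_i=\frac\mu{2N}\|y\|^2+\frac{\hat f\circ U^\top}{N-S}.
$$

The sums form a rotated copy of the instance, with $\frac\mu2\|\cdot\|^2$ on the unused lower coordinates. Steps 2 and 3 therefore still apply.

Let the fast workers be active in every iteration, and let the slow workers be active only at multiples of $\tau$. The answers of the fast workers do not depend on $U$.

We choose the columns of $U$ during the run, starting with the column for $s$. Suppose the columns for $V_{j-1}$ are fixed when the slow workers receive their $j$-th queries. We require all remaining columns to be orthogonal to the points and directions of these queries. Then $U^\top$ maps these points and directions into $V_{j-1}$. We next fix the columns for $V_j$, subject to all requirements so far. By Step 4, these columns determine the answers, so later choices do not alter the run. Only finitely many orthogonality conditions arise, and they can be met in large dimension.

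Suppose the algorithm stops within $\tau J$ iterations. The slow workers have then answered at most $J$ times. Choose the remaining columns orthogonal to the output as well. Then $U^\top$ maps the output into $V_J$, so by Steps 3 and 4 the output is not stationary. If the algorithm has not stopped by then, complete $U$ in any way that meets the requirements.

Finally, for small $c_*$,

$$
\tau J=\tau\,2^hnk\ \ge\ c_*\,\tau\,\frac{L\Delta}{\epsilon_y^2}\,\kappa\sqrt\theta\ =\ c_*\,\frac{\tau\kappa L\Delta}{\epsilon_x^{1/2}\epsilon_y^{3/2}}.\qquad∎
$$
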